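# Frequency Quantization of a Grid-Following Inverter with Small PLL Integral Gain After a Grid-Forming Inverter Loses Synchronism

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a grid-forming (GFM) inverter loses synchronism, a nearby grid-following (GFL) inverter sees sources at different frequencies. This paper asks which frequency its phase-locked loop (PLL) then takes. The question is answered for one exporting GFL inverter in the mixed-inverter model of Tang, Zhao and Zhang. Suppose that the slip frequency $\Omega$ is constant, the loading lies outside a countable set, and the integral gain is sufficiently small. Then almost every trajectory either runs away upward or locks at $n\Omega$ above the slower source, with $n$ a nonnegative integer. Every $n\ge2$ occurs on a nonempty loading interval, although no source produces that frequency. These intervals are given exactly by the spectral gaps of a periodic Dirac operator. For any number of GFM inverters with large inertia, and again for small integral gain, explicit bounds on the mean frequency of every bounded motion are derived. For arbitrary fixed gains and fast slip, a closed-form threshold decides whether a stable double-frequency lock exists at some loading. In a three-branch network with small GFL current, the stable locks persist in the fully coupled dynamics and coexist with the stable equilibrium.

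## I. Introduction

Power systems increasingly contain GFL and GFM inverters side by side. A GFM inverter imposes a voltage and a frequency, and a GFL inverter tracks them with a PLL. This division of labor presupposes that the voltage sources agree on a frequency. After a severe fault they may not, because a GFM inverter can keep slipping poles against the grid.

Transient stability studies of mixed systems mostly ask whether the state returns to the stable equilibrium point (SEP). In [1], a local energy function was proposed for a general mixed network. In [2], an energy function was tailored to a single inverter with proportional-integral control, and [3] developed a small-gain-like framework for multi-converter systems. In [4], regions of attraction of two-inverter systems were computed with the PLL integrator frozen, and stable slipping orbits were found numerically outside them. These methods do not determine the long-run frequency of a PLL once a neighboring source is lost.

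The simulations in [1] show that the outcome varies. In one case a GFM inverter diverges while both GFL inverters oscillate about the SEP. In another, one GFL inverter is lost together with the GFM inverters. With a large ratio of proportional to integral gain, both GFL inverters are lost. This raises the question studied here: *when the forming sources disagree, which frequency does a follower take?*

Related equations appear in other fields. For second-order PLLs with an interfering tone, drop-lock thresholds were derived in [5], and homoclinic intersections under weak interference were established in [6]. For the overdamped Josephson junction, which is a first-order loop, phase locking occurs only at integer rotation numbers [7]. The frequency of that loop nevertheless passes through all intermediate values as the bias varies. The mean rotation of a sum of tones, which an ideal tracker would report, is Lagrange's mean motion problem [8]. To our knowledge, none of this work classifies the long-run frequencies of a loaded proportional-integral PLL.

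The main contributions are as follows.

1) For one exporting GFL inverter with small integral gain, and any number of GFM inverters with large inertia, a bounded motion has its mean frequency in an explicit interval, up to an arbitrarily small error. The interval starts at the slowest source and extends beyond the fastest (Theorem 1).

2) For constant slip and small integral gain, the motion is classified for almost every initial state and all but countably many loadings. The integrator selects integer multiples of the slip frequency. Every multiple $n\ge2$ occurs, and negative multiples do not (Theorems 2 and 3).

3) Two adverse effects of a large proportional gain are established. Under slow slip and small integral gain, there is a loading range near the electrical center in which every lock has a frequency offset at least proportional to that gain (Corollary 1). Under fast slip, a stable double-frequency lock appears at an explicit gain threshold (Theorem 4). Stable higher-order locks also exist with the GFM dynamics in the loop when the GFL current is small (Corollary 2).

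## II. Mathematical Model of the Mixed-GFM-GFL-Inverter System

### A. Network and Inverter Dynamics

The model of [1] is used with one GFL inverter, $m$ GFM inverters and an infinite bus. The network is quasi-static and may be lossy. The inner loops are ideal, and no limiters are present.

Let $\theta_s$ be the GFM angles, with $\theta_0=0$ for the infinite bus. After Kron reduction, the open-circuit voltage at the GFL bus is

$$E(t)=\sum_{s=0}^m c_se^{j\theta_s(t)},\qquad a_s=|c_s|,\qquad A=\sum_s a_s .$$

In the notation of [1], $c_0=-K_{Lg}U_g$ and $c_s=-K_{LM(1,s)}U^d_{Ms}$.

Let $\delta$ be the PLL angle and $x$ its integrator output. With $k_p=\omega_bK_P^{\rm PLL}>0$ and $k_i=\omega_bK_I^{\rm PLL}>0$, the PLL obeys

$$\dot\delta=x+k_pu^q,\qquad \dot x=k_iu^q,\qquad u^q=b+\operatorname{Im}(Ee^{-j\delta}).\tag{1}$$

The constant $b=\omega_g\tilde LI^d+\tilde RI^q$ is called the *loading*. The inverter is called *exporting* if $b>0$. The case $b<0$ follows by reversing all angles.

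With $\varepsilon=k_i/k_p$, (1) gives the exact identity

$$x(t_1)-x(t_0)=\varepsilon\Big[\delta(t_1)-\delta(t_0)-\int_{t_0}^{t_1}x\,dt\Big].\tag{2}$$

Hence, if $x$ is bounded, the mean frequency $\delta(t)/t$ and the time average of $x$ have the same limit points.

The GFM inverters obey

$$M_s\ddot\theta_s+\tilde D_s\dot\theta_s=P_s^{\rm ref}-P_s(\theta,\delta),\tag{3}$$

where $M_s=J_s/\omega_b$ and $\tilde D_s=D_s/\omega_b>0$. The right-hand side is bounded in modulus by a constant $\bar P$ that does not depend on the inertias, dampings or PLL gains. Therefore $\limsup|\tilde D_s\dot\theta_s|\le\bar P$, and

$$\limsup_{t\to\infty}|\ddot\theta_s|\le2\bar P/M_s.\tag{4}$$

### B. The Frozen-Integrator Equation

Freezing $x$ and setting $\lambda=x+k_pb$ and $p=k_pE$ gives

$$\dot\delta=\lambda+\operatorname{Im}\big(p(t)e^{-j\delta}\big).\tag{5}$$

Its solutions are $\delta=2\arg v$, where $v\neq0$ solves

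$$\dot v=\tfrac12(j\lambda v+p\bar v).\tag{6}$$

On $\mathbb C=\mathbb R^2$, this is a traceless linear system, the Dirac system with spectral parameter $\lambda$.

Let $p$ be smooth and $T$-periodic. Let $\Phi(t)$ be the fundamental matrix of (6), and let $\rho(\lambda)=\lim\delta(t)/t$ be the rotation number of (5). The following facts are standard in circle-map and Floquet theory [9], [10].

**(F1)** The function $\rho$ is continuous and nondecreasing, and $|\rho-\lambda|\le\max|p|$. Every solution satisfies $|\delta(t+NT)-\delta(t)-\rho NT|\le2\pi$ for all integers $N$. If $\rho T/2\pi$ is rational, then $\delta-\rho t$ is periodic for some solution.

**(F2)** The set where $\rho=2\pi n/T$ is a compact interval $[\lambda_n^-,\lambda_n^+]$, called the $n$-th *gap*. The matrix $\Phi(T)$ is hyperbolic in its interior. Between gaps, $\Phi(T)$ is elliptic with trace $2\cos(\rho T/2)$.

**(F3)** A nonzero solution with $v(t+T)=\pm v(t)$ exists exactly at the points $\lambda_n^\pm$, and the sign is $(-1)^n$. If $\lambda_n^-=\lambda_n^+$, all solutions have this property.

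Throughout, $\langle\cdot\rangle$ denotes a time average and $y_+=\max(y,0)$.

## III. Analysis of the PLL Motion After Loss of Synchronism

### A. Frequency Bounds with Any Number of GFM Inverters

The first step bounds the rotation number using only the frequency band and the peak amplitude of the input. The weight in the proof is the classical outer, or minimum-phase, factor.

**Lemma 1.** *Let $p$ be a $T$-periodic trigonometric polynomial with frequencies in $[\omega_-,\omega_+]$, and let $|p|\le\alpha$ with $\alpha>0$. Write $\rho=\rho(\lambda)$.*

*(i) If $\rho<\omega_-$, then $\lambda\le\rho$. If $\rho>\omega_+$, then $\lambda\ge\rho$. Both inequalities are strict if $\rho T/2\pi$ is rational and $p\not\equiv0$.*

*(ii) In all cases, $\lambda\le\omega_++\sqrt{(\rho-\omega_+)_+^2+\alpha^2}$.*

*Proof.* The symmetry $(\delta,\lambda,p)\mapsto(-\delta,-\lambda,\bar p)$ exchanges the two claims in (i), so only upper bounds on $\lambda$ need proof. It suffices to treat rational $\rho T/2\pi$. Otherwise, (F1) provides $\lambda_k>\lambda$ with rational $\rho(\lambda_k)T/2\pi$ and $\rho(\lambda_k)\downarrow\rho$, and the bounds pass to the limit.

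Take a solution $\delta=\rho t+\phi$ with $\phi$ smooth and periodic. Split its Fourier series as $\phi=g+\bar g$, where $g$ has only nonpositive frequencies. Then

$$w=\exp(j\rho t/2+jg)=\sum_{\xi\le\rho}w_\xi e^{j\xi t/2}$$

has no zeros, has rapidly decaying coefficients, and satisfies $\arg w=\delta/2$. Multiply (5) by $|w|^2$ and average. Since $|w|^2\dot\delta=2\operatorname{Im}(\bar w\dot w)$ and $|w|^2e^{j\delta}=w^2$,

$$\lambda\sum|w_\xi|^2=\sum\xi|w_\xi|^2+\operatorname{Im}\langle\bar pw^2\rangle.\tag{7}$$

(i) All frequencies of $w^2$ are at most $\rho$. If $\rho<\omega_-$, the last term of (7) vanishes, and $\lambda\le\rho$.

Equality forces $w$ to be a single exponential. Then $\dot\delta=\rho=\lambda$, so $pe^{-j\delta}$ is real. This function has only strictly positive frequencies, hence $p\equiv0$.

(ii) Subtracting $\omega_+$ from $\lambda$, $\rho$, every $\xi$ and every frequency of $p$ preserves (7). Assume therefore that $\omega_+=0$. Let $\xi^\sharp$ be $\xi$ clipped to $[-\rho_+,\rho_+]$, and put

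$$\gamma(\xi)=\tfrac12\operatorname{arsinh}(\xi^\sharp/\alpha).$$

This function is odd and nondecreasing.

Only pairs with $\xi+\xi'\le0$ contribute to $\langle\bar pw^2\rangle$. For such a pair, $\Gamma=\gamma(\xi)+\gamma(\xi')\le0$, and so

$$\int_{\mathbb R}e^{(jy-1)\Gamma}\frac{dy}{\pi(1+y^2)}=e^{-\Gamma-|\Gamma|}=1 .$$

With $w^{(y)}=\sum e^{(jy-1)\gamma(\xi)}w_\xi e^{j\xi t/2}$, this and Parseval's identity give

$$|\langle\bar pw^2\rangle|=\Big|\int\big\langle\bar p\,(w^{(y)})^2\big\rangle\frac{dy}{\pi(1+y^2)}\Big|\le\alpha\sum e^{-2\gamma(\xi)}|w_\xi|^2 .$$

For $\xi\le\rho$ one has $\xi\le\xi^\sharp$, and hence

$$\xi+\alpha e^{-2\gamma(\xi)}=\xi-\xi^\sharp+\sqrt{(\xi^\sharp)^2+\alpha^2}\le\sqrt{\rho_+^2+\alpha^2}.$$

Substitution in (7) proves (ii). ∎

For a single tone of amplitude $\alpha$ at $\omega_+$, (ii) is an equality whenever $\rho>\omega_+$. The lemma is now transferred to (1), with no periodicity assumption on the sources.

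**Theorem 1.** *Let $0<b<A$ and $\eta>0$, and put*

$$\Delta=\frac{k_p(A^2-b^2)}{2b}.$$

*There is $\kappa>0$, depending only on $b,A,k_p,\eta$, with the following property. Suppose that $k_i\le\kappa$ and that, for all large $t$, every source satisfies $\omega_-\le\dot\theta_s\le\omega_+$ and $|\ddot\theta_s|\le\kappa$. Then every solution of (1) satisfies either $x\to+\infty$ or*

$$\omega_--\eta\le\liminf x\le\limsup x\le\omega_++\Delta+\eta.\tag{8}$$

By (4), the acceleration hypothesis holds on every trajectory of the coupled system (1), (3) once all $M_s>2\bar P/\kappa$. By (2), the bounds (8) also apply to the mean frequency.

*Proof.* Put $\alpha=k_pA$, and let $\sigma>0$ be small. Let $\mathcal K\ge0$ be the Fejér kernel on $\mathbb R$ with integral one and Fourier transform supported in $[-\sigma,\sigma]$. Choose $\ell$, then $T$, then $\kappa$, so that

$$2\alpha\int_{|t|>\ell}\mathcal K\le\sigma,\qquad T>2\ell,\qquad \sigma T\ge2\pi+4\alpha\ell,\qquad \kappa\big(2AT+\tfrac12\alpha T^2\big)\le\sigma .$$

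Take any sufficiently late instant as the time origin, and write $x_0=x(0)$. Define

$$p_0(t)=k_p\sum_sc_se^{j(\theta_s(0)+\dot\theta_s(0)t)},\qquad \chi=\mathcal K*1_{[0,T]},\qquad p(t)=\sum_{k\in\mathbb Z}(\chi p_0)(t+kT).$$

The Fourier coefficients of $p$ are samples of the Fourier transform of $\chi p_0$. Thus $p$ is a $T$-periodic trigonometric polynomial with frequencies in $[\omega_--\sigma,\omega_++\sigma]$.

The translates of $\chi$ sum to one. Hence $|p|\le\alpha$, and $|p-p_0|\le2\alpha(1-\chi)\le\sigma$ on $[\ell,T-\ell]$. The choice of $\kappa$ gives $|x-x_0|+|k_pE-p_0|\le\sigma$ on $[0,T]$.

It follows that on $[\ell,T-\ell]$ the angle $\delta$ is a supersolution of (5) with this $p$ and with $\lambda=x_0+k_pb-2\sigma$. On the two end intervals, its speed is at most $2\alpha$ below that of any solution of (5). With $\rho=\rho(\lambda)$, comparison and (F1) give

$$\delta(T)-\delta(0)\ge\rho T-2\pi-4\alpha\ell\ge(\rho-\sigma)T .$$

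By (2),

$$x(T)-x_0\ge\varepsilon T(\rho-x_0-2\sigma).\tag{9}$$

We claim that $\rho\ge x_0+3\sigma$ in each of the following two cases. Suppose instead that $\rho<x_0+3\sigma$.

- Let $x_0\le\omega_--\eta/2$. If $8\sigma\le\eta$, then $\rho<\omega_--\sigma$. Lemma 1(i) gives $k_pb<5\sigma$, which is false for small $\sigma$.
- Let $y=x_0-\omega_+\ge\Delta+\eta/2$. Lemma 1(ii) gives $k_pb\le5\sigma+\sqrt{y^2+\alpha^2}-y$. The function $\sqrt{y^2+\alpha^2}-y$ is strictly decreasing and equals $k_pb$ at $y=\Delta$. The inequality is therefore false for small $\sigma$, uniformly in $y$.

In both cases, (9) shows that $x$ gains at least $\varepsilon T\sigma$ over the window. Within any window it moves by at most $\sigma\le\eta/2$. Iteration in the first case gives the lower bound in (8). If the second case occurs at any late instant, iteration gives $x\to+\infty$. Otherwise the upper bound holds. ∎

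### B. Lock Windows Under Constant Slip

Consider now two sources whose frequencies differ by a constant $\Omega>0$. This idealizes one slipping GFM inverter with large inertia. Use the frame of the slower source, and remove the constant phases by shifting $\delta$ and $t$. After relabeling,

$$E(t)=a_0+a_1e^{j\Omega t},\qquad a_0,a_1>0,\qquad T=2\pi/\Omega.\tag{10}$$

A *lock of order $n$* is a solution of (1) for which $\delta-n\Omega t$ and $x$ are $T$-periodic. Order $0$ follows the slower source, and order $1$ follows the faster one.

If the GFM inverter runs above the grid frequency, a lock of order $2$ slips twice as fast as that inverter. If the GFM inverter runs below the grid frequency, a lock of order $2$ slips at the same rate in the opposite direction.

For $p=k_pE$, define the *lock windows*

$$W_n=(b_n^-,b_n^+),\qquad b_n^\pm=(\lambda_n^\pm-n\Omega)/k_p.\tag{11}$$

With $\alpha_s=k_pa_s$, introduce four semi-infinite symmetric tridiagonal matrices:

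| Matrix | Diagonal | Off-diagonal |
|---|---|---|
| $H_\pm^{\rm even}$ | $\pm\alpha_0,\ 2\Omega,\ -2\Omega,\ 4\Omega,\ -4\Omega,\dots$ | $\alpha_1,\alpha_0,\alpha_1,\alpha_0,\dots$ |
| $H_\pm^{\rm odd}$ | $\Omega\pm\alpha_1,\ -\Omega,\ 3\Omega,\ -3\Omega,\dots$ | $\alpha_0,\alpha_1,\alpha_0,\alpha_1,\dots$ |

**Theorem 2.** *For the input (10) and any $k_p>0$, the following hold.*

*(a) The numbers $\lambda_n^\pm$ are the eigenvalues of the two matrices with the parity of $n$. Every $W_n$ is nonempty.*

*(b) For $n\le-1$, one has $b_n^+<0$. For $n\ge2$,*

$$0<b_n^-<b_n^+\le\sqrt{A^2+y_n^2}-y_n,\qquad y_n=(n-1)\Omega/k_p.\tag{12}$$

Part (a) adapts Ince's argument for the Mathieu equation [11]. Gaps of Dirac operators with two-term potentials were studied in [12], [13], and no novelty is claimed for their openness. Part (b) supplies the position of the windows.

*Proof.* (a) Write (6) as $-2j\dot v+jp\bar v=\lambda v$, and substitute $v=e^{j\pi/4}\sum_k z_ke^{jk\Omega t/2}$. This gives

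$$k\Omega z_k+\alpha_0\bar z_{-k}+\alpha_1\bar z_{2-k}=\lambda z_k .$$

Real and imaginary parts decouple, and so do even and odd indices. Order the indices as $0,2,-2,4,\dots$ or as $1,-1,3,-3,\dots$. The real parts then satisfy the eigenvalue equation of $H_+$. After an alternating change of signs, the imaginary parts satisfy that of $H_-$. The first claim follows from (F3).

An eigenvector of either matrix is determined by its first entry, which is therefore nonzero. If $\lambda_n^-=\lambda_n^+$, the solution space is two-dimensional by (F3). Then $H_+$ and $H_-$ both have eigenvectors $z^+$ and $z^-$ for the same eigenvalue. Symmetry gives $(z^-)^\top(H_+-H_-)z^+=0$. This quantity equals $2\alpha_0$ or $2\alpha_1$ times the product of the two first entries, a contradiction.

(b) Apply Lemma 1 at $\lambda=\lambda_n^\pm$, with $\rho=n\Omega$, $\omega_-=0$, $\omega_+=\Omega$ and $\alpha=k_pA$. ∎

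### C. Frequency Quantization

By (2), the slow drift of the integrator is governed by

$$F(x)=\rho(x+k_pb)-x.\tag{13}$$

Inside a gap, $F'=-1$. The next lemma shows that $F'>0$ between gaps. It is the Dirac form of an inequality of Moser and of Deift and Simon [14], [15], and a proof is included for completeness.

**Lemma 2.** *Between gaps, $\rho$ is smooth and $\rho'>1$.*

*Proof.* Smoothness follows from (F2). Write (6) as $\dot v=(\tfrac\lambda2\mathsf J+\mathsf S(t))v$, where $\mathsf J$ is rotation by $\pi/2$ and $\mathsf S\not\equiv0$ is symmetric.

Choose $C\in SL_2(\mathbb R)$ with $C^{-1}\Phi(T)C=e^{\vartheta\mathsf J}$, and put $Y=\Phi(t)C$. Variation of constants and the identity $Y^{-1}\mathsf J=\mathsf JY^\top$ give

$$\partial_\lambda\operatorname{tr}\Phi(T)=\tfrac12\int_0^T\operatorname{tr}\big(e^{\vartheta\mathsf J}\mathsf JY^\top Y\big)dt=-\tfrac12\sin\vartheta\int_0^T\|Y\|_F^2\,dt .$$

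The left side equals $-T\sin(\rho T/2)\rho'$. Moreover, $|\sin\vartheta|=|\sin(\rho T/2)|\ne0$ and $\rho'\ge0$. Hence $\rho'=\tfrac12\langle\|Y\|_F^2\rangle$.

Since $\det Y=1$, this is at least one. Equality would make every $Y(t)$ orthogonal, which would force $\mathsf S\equiv0$. ∎

Let $b>0$ differ from all window endpoints. Lemma 1 and its mirror image give $\lambda-\rho(\lambda)\to0$ as $|\lambda|\to\infty$. Thus $F\to k_pb>0$ at both ends of the real line.

The zeros of $F$ in gaps are the points $n\Omega$ with $b\in W_n$, and they have slope $-1$. All other zeros have positive slope. The zeros are therefore finite in number and alternate:

$$n_1\Omega<r_1<n_2\Omega<r_2<\dots<n_L\Omega<r_L.\tag{14}$$

Here $\{n_1,\dots,n_L\}=\{n:b\in W_n\}$, and every $n_l\ge0$ by Theorem 2. Set $r_0=-\infty$. The case $L=0$ is allowed.

**Theorem 3.** *Consider (1) with the input (10). Fix $k_p$, a loading $b>0$ that is not a window endpoint, and $\eta>0$. For all sufficiently small $k_i>0$, the following hold.*

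*(a) For each $l$, there is an exponentially stable lock of order $n_l$.*

*(b) Almost every trajectory with $r_{l-1}+\eta\le x(0)\le r_l-\eta$ converges to that lock, with $\delta$ taken modulo $2\pi$. Every trajectory with $x(0)\ge r_L+\eta$ has $x\to+\infty$.*

*(c) Suppose that every $r_l/\Omega$ is irrational, which excludes only countably many $b$. Then almost every trajectory converges to one of these locks or has $x\to+\infty$.*

Here "almost every" refers to Lebesgue measure on $(\delta(0),x(0))$.

*Proof.* It is enough to treat small $\eta$.

*Step 1: drift.* Given $\sigma>0$, choose $N$ with $2\pi\le\sigma NT$, and let $k_i(A+b)NT\le\sigma$. Over $N$ periods, $x$ then moves by at most $\sigma$ from its initial value $x_0$. Comparison with (5), together with (F1) and (2), gives

$$F(x_0-\sigma)-3\sigma\le\frac{x(NT)-x_0}{\varepsilon NT}\le F(x_0+\sigma)+3\sigma .$$

The function $F$ is uniformly continuous. For any $\eta'\in(0,\eta)$, it is bounded away from zero at distance at least $\eta'$ from its zeros. For small $\sigma<\eta'$, the increments there have the sign of $F$ and are bounded away from zero.

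Consequently, $x\to+\infty$ if $x(0)\ge r_L+\eta$. If $r_{l-1}+\eta\le x(0)\le r_l-\eta$, then $|x-n_l\Omega|\le2\eta'$ at all sufficiently late multiples of $NT$, and $|x-n_l\Omega|\le3\eta'$ at all sufficiently late times.

*Step 2: a stable lock.* This step uses only $b\in W_n$. Let $f(\delta,x)$ be the period map of (5) with $\lambda=x+k_pb$. By (2), the period map $\Pi$ of (1) is

$$\delta\mapsto f+O(\varepsilon),\qquad x\mapsto x+\varepsilon(f-\delta-Tx)+O(\varepsilon^2),$$

with $C^1$ error bounds on compact sets.

For $x$ near $n\Omega$, the circle map $f(\cdot,x)$ is induced by a hyperbolic matrix. It has an attracting fixed point $\delta^s(x)$ and a repelling fixed point $\delta^u(x)$, both smooth in $x$. At these points $f=\delta+2\pi n$. All points other than $\delta^u$ are attracted to $\delta^s$.

Let $\mu\in(0,1)$ be the multiplier of $\delta^s(n\Omega)$. Use the coordinates $\varphi=\delta-\delta^s(x)$ and $y=x-n\Omega$, with the norm $\max(|\varphi|,T|y|/2)$. On the ball of radius $\eta_1$,

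$$D\Pi=\begin{pmatrix}\mu+o&o\\ \varepsilon(\mu-1+o)&1-\varepsilon(T+o)\end{pmatrix},\qquad \Pi(0)=\big(O(\varepsilon),O(\varepsilon^2)\big),$$

where each $o$ is $O(\eta_1+\varepsilon)$.

For small $\eta_1$ and $\varepsilon$, the two weighted row sums are at most $(1+\mu)/2$ and $1-\varepsilon T/3$. Fix such an $\eta_1$. For small $\varepsilon$, the map $\Pi$ sends the ball into itself and contracts it. This proves (a).

*Step 3: capture.* Choose an open arc $\mathcal U$ around $\delta^u(n\Omega)$ on whose closure $\partial_\delta f(\cdot,n\Omega)>c>1$. A fixed number of iterates of $f(\cdot,n\Omega)$ brings the complement of $\mathcal U$ within $\eta_1/2$ of $\delta^s$.

For small $\eta'$ and $\varepsilon$, an orbit confined to $|y|\le3\eta'$ therefore either enters the ball or remains in $\mathcal U\times\{|y|\le3\eta'\}$. On the latter set, $\det D\Pi\ge c$.

Let $\mathcal S$ be the set of points whose forward orbits remain there. It has finite area and $\Pi(\mathcal S)\subset\mathcal S$. Thus $|\mathcal S|\ge|\Pi(\mathcal S)|\ge c|\mathcal S|$, so $|\mathcal S|=0$. Its preimages are null as well, since $\Pi$ is a diffeomorphism. Together with Step 1, this proves (b).

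*Step 4: the remaining strips.* Let $r=r_l$ with $r/\Omega$ irrational. For $x$ near $r$, the monodromy is elliptic. The frozen flow on the $(t,\delta)$ torus therefore has a positive invariant probability density $\varpi(t,\delta,x)$ that is smooth in all variables.

The mean of $\dot\delta$ under this density is $\rho$, so

$$\iint k_pu^q\varpi\,dt\,d\delta=F(x).$$

With respect to $\varpi\,dt\,d\delta\,dx$, the full flow has divergence $\varepsilon\Psi$, where $\Psi=k_pu^q\partial_x\ln\varpi$. Since $u^q$ does not depend on $x$, differentiating the preceding identity gives

$$\iint\Psi\varpi\,dt\,d\delta=F'(r)>0\qquad\text{at }x=r .$$

The frozen flow at $x=r$ is uniquely ergodic. Hence there is $N_1$ such that the average of $\Psi$ over $N_1$ periods exceeds $F'(r)/2$ on every frozen trajectory. For small $\eta$ and $\varepsilon$, it exceeds $F'(r)/4$ on every true trajectory starting in $|x-r|\le\eta$.

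Thus $\Pi^{N_1}$ uniformly expands the weighted area on this strip. As in Step 3, only a null set of orbits remains in it forever. All other orbits reach a region covered by (b).

Finally, a rational noninteger value of $r/\Omega$ determines $\lambda=\rho^{-1}(r)$ uniquely, by Lemma 2. It therefore determines $b=(\lambda-r)/k_p$, and the excluded loadings are countable. ∎

The limit $k_i\to0$ is singular. If the integrator is frozen at $x=0$, the mean frequency is $\rho(k_pb)$, which is a noninteger multiple of $\Omega$ on whole intervals of loading. A small positive integral gain makes those motions drift away. In particular, the first-order reduction used for short transients in [4] does not determine the long-run frequency under sustained slip.

### D. Effects of PLL Parameters

First let the PLL be fast compared with the slip. Define

$$R(\ell)=\frac1{2\pi}\int_0^{2\pi}\sqrt{\big(\ell^2-|a_0+a_1e^{j\tau}|^2\big)_+}\,d\tau,\qquad b^*=\sup_{\ell>0}\,[\ell-R(\ell)].$$

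**Corollary 1.** *Let $|a_0-a_1|<b<b^*$. If $k_p/\Omega$ is sufficiently large and $b$ is not a window endpoint, then in Theorem 3*

$$L\ge1\qquad\text{and}\qquad n_1\Omega\ge\tfrac12k_pR(b)>0 .$$

*This loading range is nonempty whenever $3-2\sqrt2<a_1/a_0<3+2\sqrt2$.*

*Proof.* Rescale time so that $k_p=1$. For constant $E$ and $\lambda>0$, the phase advance of (5) over a time $t$ is within $2\pi$ of $t\sqrt{(\lambda^2-|E|^2)_+}$.

Divide one period into $N$ equal pieces, freeze $E$ on each piece, and compare with $\lambda\pm2\pi a_1/N$. Letting $\Omega\to0$ and then $N\to\infty$ gives $\rho(\lambda)\to R(\lambda)$ for each $\lambda>0$.

Since $R(b)>0$, for small $\Omega$ one has $F(x)\ge\rho(b)-x>0$ on $[0,R(b)/2]$. For an $\ell$ with $\ell-R(\ell)>b$, one also has $F(\ell-b)<0$. The first assertion now follows from (14) and $n_1\ge0$.

For the second assertion, put $\ell^2=(a_0-a_1)^2+y^2$ and let $y\to0$. Expansion near $\tau=\pi$ gives $R(\ell)\sim y^2/(4\sqrt{a_0a_1})$, whereas

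$$\ell-|a_0-a_1|=\frac{y^2}{\ell+|a_0-a_1|}.$$

Hence $b^*>|a_0-a_1|$ if $|a_0-a_1|<2\sqrt{a_0a_1}$, which is the stated range of ratios. ∎

In this regime the stable locks of Theorem 3 follow neither source, and their frequency offset does not vanish as the slip slows down.

Now let the slip be fast, with arbitrary fixed gains. To include the speed ripple of a GFM inverter with finite inertia, take

$$E=a_0+a_1e^{j\theta},\qquad\theta=\Omega t+\beta\,\Omega^{-2}\sin\Omega t+O(\Omega^{-3}).\tag{15}$$

Here $\beta\ge0$ is fixed, and the remainder is $T$-periodic and uniform in $t$. Put

$$C=\tfrac14k_p^2a_0a_1^2+\tfrac12a_1\beta,\qquad S=\tfrac18(a_0^2+4a_1^2).$$

**Theorem 4.** *Fix $a_0,a_1,k_p,k_i>0$ and an integer $n\ge2$. For the input (15) and all sufficiently large $\Omega$, the following hold.*

*(a) If $n\ge3$, or if $n=2$ and $C<k_iS$, then every lock of order $n$ is unstable, whatever the loading.*

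*(b) If $C>k_iS$, that is, if*

$$k_i(a_0^2+4a_1^2)<2k_p^2a_0a_1^2+4a_1\beta,\tag{16}$$

*then an exponentially stable lock of order $2$ exists at*

$$b=\frac{k_p(a_0^2+2a_1^2)}{4\Omega}+\frac{\hat b}{\Omega^2}.\tag{17}$$

*Here $\hat b$ is any number, fixed in advance, with $\hat b^2<C^2-k_i^2S^2$.*

*Proof.* Put $h=1/\Omega$, $\tau=\Omega t$ and $z=Ee^{-j\delta}$. Write $\delta=n\tau+\psi+\phi(\tau)$, with $\psi$ constant and $\langle\phi\rangle=0$. Let $\partial^{-1}$ denote the zero-mean primitive of the zero-mean part of a function. Locks of order $n$ correspond exactly to solutions of

$$\phi=(hk_p\partial^{-1}+h^2k_i\partial^{-2})\operatorname{Im}z,\qquad b=-\operatorname{Im}\langle z\rangle.\tag{18}$$

For small $h$, the first equation is a global contraction on continuous periodic functions. It has a unique solution for each $\psi$, smooth in its data. The expansions below therefore also hold after differentiation in $\psi$.

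Set

$$g=e^{-j\psi}\big(a_0e^{-jn\tau}+a_1e^{-j(n-1)\tau}\big),\qquad g_2=ja_1\beta\sin\tau\,e^{-j\psi-j(n-1)\tau},$$

and let $G=\partial^{-1}g$ and $V=\operatorname{Im}G$. Then

$$z=(g+h^2g_2)e^{-j\phi}+O(h^3),\qquad\phi=hk_pV+h^2\phi_2+O(h^3),$$

where $\phi_2'=k_iV-k_p^2V\operatorname{Re}g+\text{const}$.

The coefficient of $h$ in $\langle z\rangle$ is $-jk_p\langle gV\rangle=\tfrac12k_p\langle g\bar G\rangle$. Integrating by parts with $g=G'$, the coefficient of $h^2$ is

$$\begin{aligned}\langle g_2\rangle-j\langle g\phi_2\rangle-\tfrac12k_p^2\langle gV^2\rangle&=\langle g_2\rangle+jk_i\langle GV\rangle-jk_p^2\langle GgV\rangle\\&=\langle g_2\rangle-\tfrac12k_i\langle|G|^2\rangle-\tfrac14k_p^2\langle G^2\bar g\rangle .\end{aligned}$$

For $n\ge3$, both $\langle g_2\rangle$ and $\langle G^2\bar g\rangle$ vanish. For $n=2$, they equal $\tfrac12a_1\beta e^{-j\psi}$ and $-a_0a_1^2e^{-j\psi}$, respectively. Hence

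$$\langle z\rangle=-\frac{jhk_p}2\Big(\frac{a_0^2}n+\frac{a_1^2}{n-1}\Big)+h^2\Big[1_{\{n=2\}}Ce^{-j\psi}-\frac{k_i}2\Big(\frac{a_0^2}{n^2}+\frac{a_1^2}{(n-1)^2}\Big)\Big]+O(h^3).\tag{19}$$

Let $\mathcal M$ be the monodromy matrix of a lock. The divergence of (1) is $-k_p\operatorname{Re}z$, so

$$\det\mathcal M=\exp(-k_pT\operatorname{Re}\langle z\rangle).$$

In case (a), (19) gives $\det\mathcal M>1$, and the lock is unstable.

In case (b), (18) and (19) give

$$b(\psi)=\tfrac14hk_p(a_0^2+2a_1^2)+h^2C\sin\psi+O(h^3).$$

This function takes the value (17) at some $\psi=\arcsin(\hat b/C)+O(h)$. There $C\cos\psi-k_iS$ is positive and bounded away from zero. Thus $0<\det\mathcal M<1$ and $b'(\psi)>0$.

Let $Z(\psi)=(\delta(0),x(0))^\top$. Differentiating the fixed-point equation of the period map $\Pi$ gives

$$(I-\mathcal M)Z'=b'(\psi)\,\partial_b\Pi .$$

Here $Z_1'=1+O(h)$ and $\partial_b\Pi=T(k_p,k_i)^\top+O(h^2)$. The second column of $I-\mathcal M$ is $-T(1,0)^\top+O(h^2)$. Cramer's rule yields

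$$\det(I-\mathcal M)=b'(\psi)k_iT^2(1+O(h))>0 .$$

Also $\det(I+\mathcal M)>0$, since $\mathcal M=I+O(h)$. These two inequalities and $0<\det\mathcal M<1$ place both multipliers inside the unit circle. ∎

In [1], a sufficient dissipation condition was used to argue that an excessive ratio $K_P/K_I$ is harmful. Condition (16) establishes a distinct mechanism acting in the same direction: beyond this threshold, an additional attractor exists at suitable loadings.

### E. Effects of the GFM Inverter's Dynamics

Connect the infinite bus, one GFM inverter and one GFL inverter to a common bus through reactances $X_g$, $X_M$ and $X_L$. Let $I^q=0$, and write $X_\Sigma=X_g+X_M$. Then

$$a_0=\frac{U_gX_M}{X_\Sigma},\qquad a_1=\frac{U_MX_g}{X_\Sigma},\qquad B=\frac{U_gU_M}{X_\Sigma},\qquad b=\Big(X_L+\frac{X_gX_M}{X_\Sigma}\Big)I^d .$$

The full model consists of (1) with $E=a_0+a_1e^{j\theta}$, together with

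$$M\ddot\theta+\tilde D\dot\theta=P^{\rm ref}-B\sin\theta+a_1I^d\cos(\delta-\theta).\tag{20}$$

Let $0<P^{\rm ref}<B$ and $\theta^s=\arcsin(P^{\rm ref}/B)$.

**Corollary 2.** *Consider either of the following cases, with the parameters chosen in the order listed.*

*(a) Fix $k_p$, $\Omega$, $n\ge2$ and $b\in W_n$ with $b<|a_0+a_1e^{j\theta^s}|$. Take $k_i$ sufficiently small, and then $M$ sufficiently large.*

*(b) Fix $k_p$, $k_i$ and $M$ satisfying (16) with $\beta=B/M$, and let $n=2$. Take $\Omega$ sufficiently large and $b$ as in (17).*

*Then there is a damping $\tilde D>0$ with the following property. For all sufficiently small $I^d>0$, with $X_L$ chosen to keep $b$ fixed, the system (1), (20) has both an exponentially stable equilibrium and an orbitally exponentially stable periodic motion. On the latter, the GFL inverter slips $n$ cycles for each cycle of the GFM inverter.*

By (12), the inequality in case (a) holds whenever $P^{\rm ref}$ is small.

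*Proof.* First set $I^d=0$ in (20), keeping $b$ fixed. Seek $\theta=\tau+\vartheta(\tau)$ with $\tau=\Omega t$ and $\langle\vartheta\rangle=0$. Equation (20) is equivalent to

$$\tilde D\Omega=P^{\rm ref}-B\langle\sin(\tau+\vartheta)\rangle,\qquad\vartheta=-\frac{B\,\partial^{-2}\sin(\tau+\vartheta)+\tilde D\Omega\,\partial^{-1}\vartheta}{M\Omega^2}.$$

Substitute the first equation into the second. For large $M\Omega^2$, the result is a contraction on the unit ball of continuous zero-mean periodic functions. Its solution satisfies

$$\vartheta=\frac{B\sin\tau}{M\Omega^2}+O\big((M\Omega^2)^{-2}\big),\qquad\tilde D\Omega=P^{\rm ref}+O\big((M\Omega^2)^{-1}\big)>0 .$$

The nontrivial multiplier of this slipping orbit is $e^{-\tilde DT/M}<1$.

The PLL driven by this orbit has an exponentially stable lock of order $n$. In case (a), the lock from Step 2 of Theorem 3 persists because $\vartheta\to0$ as $M\to\infty$. In case (b), Theorem 4 applies directly. The monodromy of the cascade is block triangular, so its three nontrivial multipliers lie inside the unit circle.

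In both cases $b<|a_0+a_1e^{j\theta^s}|$. The cascade therefore also has an equilibrium with $\theta=\theta^s$ and $\operatorname{Re}(Ee^{-j\delta})>0$. Both diagonal blocks of its Jacobian are Hurwitz.

The hyperbolic periodic orbit and the hyperbolic equilibrium persist when $I^d$ is small and positive. ∎

Case (b) concerns a poorly damped GFM inverter, since $\tilde D\approx P^{\rm ref}/\Omega$.

The stable locks also extend to a plant with any number of GFL inverters. Assume a lossless network, $I_k^q=0$, equal PLL gains, a common open-circuit voltage $E$, and equal row sums $\sum_lX_{kl}I_l^d=b$. Then

$$u_k^q=\sum_lX_{kl}I_l^d\cos(\delta_k-\delta_l)+\operatorname{Im}(Ee^{-j\delta_k}).$$

The cosine terms have zero derivative when all angles coincide. For a prescribed $E(t)$, the linearization about an in-phase lock thus consists of uncoupled copies of the single-inverter linearization. Its exponential stability is preserved, however strong the mutual coupling is.

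## IV. Numerical Results

This section evaluates the preceding formulas at the electrical center, $a_0=a_1=0.5$ p.u. The values are illustrative and are not used in any proof. No time-domain simulation is reported.

### A. Lock Windows

Table I was obtained from truncated continued fractions for the matrices of Theorem 2.

**Table I. Approximate lock windows $W_n$ (p.u.)**

| Order $n$ | $k_p=2\Omega$ | $k_p=6\Omega$ |
|---|---|---|
| 0 (slower source) | (−0.617, 0.236) | (−0.481, 0.083) |
| 1 (faster source) | (−0.236, 0.617) | (−0.083, 0.481) |
| 2 | (0.242, 0.377) | (0.314, 0.526) |
| 3 | (0.194, 0.206) | (0.361, 0.496) |
| 4 | (0.1427, 0.1431) | (0.345, 0.413) |

For $k_p=2\Omega$ and $b=0.3$, the available orders are $1$ and $2$. Orders above $4$ are excluded by (12). In the setting of Theorem 3, the inverter has no lock to the slower source among its typical outcomes, but it can settle at twice the slip frequency.

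For $k_p=6\Omega$ and $b=0.51$, only order $2$ is available. Here $b_5^+\approx0.32$, and (12) excludes $n\ge6$. At the same loading with $k_p=2\Omega$, only order $1$ is available. Tripling the proportional gain thus replaces the lock to a real source by a lock to a frequency that neither source produces.

### B. Gain Threshold

Condition (16) becomes $k_i<0.2k_p^2+1.6\beta$. Without ripple, it reads $k_p^2/k_i>5$. Equivalently, the nominal damping ratio $k_p/(2\sqrt{k_i})$ must exceed $\sqrt5/2\approx1.12$.

With $\omega_b=120\pi$ rad/s, the two base tunings in [1] have $k_p^2/k_i\approx0.75$ and $0.94$. The high-ratio tunings in [1] have $k_p^2/k_i>7500$. The two groups lie on opposite sides of this threshold. This comparison concerns the tunings only, since the 14-bus system of [1] is outside the hypotheses of Theorem 4.

## V. Conclusions

This paper determines which frequency one exporting GFL inverter takes when its voltage sources slip at a constant rate and its PLL integral gain is small. For all but countably many loadings, almost every trajectory either runs away upward or locks at a nonnegative integer multiple of the slip frequency above the slower source. Every multiple beyond the faster source occurs on an explicitly characterized loading interval. A bounded PLL frequency therefore does not imply that the inverter is synchronized with any source. Frequency bounds were also obtained for any number of GFM inverters with large inertia, and a gain threshold for the double-frequency lock was obtained under fast slip.

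The global classification is proved only for prescribed constant slip, and the required smallness of $k_i$ is not quantified. For the coupled system, the frequency bounds and the existence of stable higher-order locks are proved. The global behavior of several dissimilar GFL inverters remains open, as do the effects of frequency limiters, current limiters and line dynamics.
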